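# On the Economic Value of Ramp-Constrained Storage: Sharp Volatility Bounds under I.I.D. and Markov Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the largest long-run arbitrage value that a lossless storage device can earn from prices of a given volatility. For a device with symmetric ramp limit $\bar v$ and capacity $n\bar v$, Faghih, Roozbehani and Dahleh bounded the value under i.i.d. prices by $\bar v\,n/(n+1)$ times half the price range. We replace half the range by the standard deviation $\sigma$, and we allow serial dependence. Let the price be a function of a stationary Markov chain whose transition operator satisfies $\|P-\frac{1+\rho}{2}I\|\le\frac{1-\rho}{2}$ for some $\rho\in[-1,1)$. For a reversible chain, this means that the spectrum lies in $[\rho,1]$. We show that the value is at most $\sigma\bar v\,n/(n+\tau)$, where $\tau=(1+\rho)/(1-\rho)$, and that a two-state chain attains this bound for every $n$ and $\rho$. For i.i.d. prices, we also find the exact maximum when the support, mean and variance are all prescribed. Finally, for i.i.d. prices and unequal ramp limits, we give a bound that is sharp through first order in the ratio of ramp to capacity.

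## 1. Introduction

A storage device earns money by buying energy when it is cheap and selling it when it is expensive. Computing this income requires a full model of the price process, which an investor seldom has. It is therefore useful to know how large the income can be when only a few statistics of the price are given.

The closest earlier result is Theorem 2 of Faghih, Roozbehani and Dahleh (2012). They consider a lossless device with ramp limit $\bar v$ and capacity $n\bar v$, and prices in $[\lambda_{\min},\lambda_{\max}]$. They show that the long-run value per stage satisfies

$$
\mathcal V_\infty\le \frac{\lambda_{\max}-\lambda_{\min}}{2}\,\bar v\,\frac{n}{n+1},\tag{1}
$$

with equality for the symmetric distribution on the two endpoints. Their Corollary 1 gives the maximum when the mean is also fixed. We read both results as statements about independent and identically distributed (i.i.d.) prices, since prices that alternate deterministically between the endpoints violate (1). These bounds have two limitations. They do not use the variance, although the range of electricity prices is set by rare spikes. They also do not cover serially correlated prices.

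Two lines of work surround this question. The first studies optimal operation and valuation for a given price model. It begins with the warehouse problem (Cahn 1948, Charnes et al. 1966), and Secomandi (2010) describes the optimal policy under Markov prices and rate limits. Bose and Bitar (2016) bound the marginal value of storage in a network. Qin et al. (2024) bound the bids of a storage unit, and Biggar and Hesamzadeh (2025) study storage without rate limits under i.i.d. uncertainty.

The second line compares a causal trader with a stronger benchmark. Correa et al. (2023) and Aggarwal et al. (2026) prove prophet inequalities for trading. Anunrojwong et al. (2026) obtain regret rates for trading with storage at i.i.d. prices. Cohen (2026) finds that the factor $n/(n+1)$ is the tight guarantee of a balanced posted price relative to unlimited storage. These results bound a ratio or a difference between two traders. They do not give the largest value that is compatible with a given volatility.

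Our question is a moment problem in the sense of Scarf (1958). Indeed, for $n=1$ and i.i.d. prices with mean $\mu$, the value is $\bar v\,\mathbf E(\lambda-\mu)^+$, and Scarf's inequality bounds it by $\sigma\bar v/2$. To our knowledge, the sharp bound was not known for any $n\ge2$, even for i.i.d. prices.

This paper makes three contributions, all for lossless storage.

1. For symmetric ramp limits and stationary Markov prices that satisfy the operator condition (3) below, we prove the sharp bound $\sigma\bar v\,n/(n+\tau)$ (Theorem 1). Since $\sigma\le(\lambda_{\max}-\lambda_{\min})/2$, its i.i.d. case already implies (1).
2. For symmetric ramp limits and i.i.d. prices, we find the exact maximum given the support, mean and variance (Theorem 2). Corollary 1 of Faghih et al. is the case of the largest feasible variance.
3. For unequal ramp limits and i.i.d. prices, we prove a bound that is sharp through first order as the capacity grows (Theorem 3).

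The proofs borrow several classical ideas. We multiply two nonnegative slacks to bound a second moment, as in the inequality of Bhatia and Davis (2000). Condition (3) says that $P$ is an averaged operator in the sense of Baillon et al. (1978). The lower bounds use quadratic test functions, following Kingman (1962). Two-state chains are also extremal in the Hoeffding bounds of León and Perron (2004), where the upper part of the spectrum matters rather than the lower end. The main new ingredient is an exact quadratic identity for the conditional distribution of the stored energy (Lemma 2).

Section 2 sets up the model, and Section 3 states the bounds. Section 4 gives their implications, and Section 5 concludes. All proofs are in the Appendix.

## 2. A Dynamic Model of Storage

### 2.1. Notation

For a probability measure $\pi$, we write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of the real space $L^2(\pi)$. The operator norm is also written $\|\cdot\|$. Relations between functions hold almost everywhere, and $x^+=\max(x,0)$.

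### 2.2. The Model

**The Decisions.** At stage $k=0,1,\dots$, the owner buys an amount $v_k\in[-\bar v^{\rm out},\bar v^{\rm in}]$. A negative amount is a sale. The ramp limits are positive, and we call them *symmetric* if $\bar v^{\rm in}=\bar v^{\rm out}=\bar v$.

**The Price.** Let $(X_k)$ be a stationary Markov chain on an arbitrary measurable space, with marginal law $\pi$. Its transition operator on $L^2(\pi)$ is given by $Pf(X_0)=\mathbf E[f(X_1)\mid X_0]$. The price is $\lambda_k=\lambda(X_k)$, with mean $\mu$ and variance $\sigma^2\in(0,\infty)$. For i.i.d. prices we take $X_k=\lambda_k$, so that $Pf=\int f\,d\pi$.

**The States.** The stored energy follows $s_{k+1}=s_k+v_k$ from a fixed $s_0$, and it must stay in $[0,\bar s]$.

**The Optimization Problem.** A policy chooses a feasible $v_k$ as a function of $X_0,\dots,X_k$ and of a randomization independent of the chain. The owner thus observes the whole chain. Our upper bounds remain valid for an owner who observes only prices.

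**Definition 1.** The long-run value of storage is

$$
\mathcal V_\infty=\sup_{\text{policies}}\ \limsup_{N\to\infty}\ \frac1N\,\mathbf E\Big[-\sum_{k=0}^{N-1}\lambda_kv_k\Big].\tag{2}
$$

This value does not depend on $s_0$, because any state can be reached in a fixed number of stages. It does not change when a constant is added to the price, because $\sum_{k<N}v_k$ is bounded.

**Definition 2.** Let $\rho\in[-1,1)$. The chain is *$\rho$-persistent* if

$$
\Big\|P-\frac{1+\rho}{2}I\Big\|\le\frac{1-\rho}{2}.\tag{3}
$$

Equivalently, by a difference of squares,

$$
\langle f-Pf,\ Pf-\rho f\rangle\ge0\qquad\text{for all }f\in L^2(\pi).\tag{4}
$$

We put $\tau=(1+\rho)/(1-\rho)$.

**Remark 1.** The following cases can be read off from (3).

- I.i.d. prices are $0$-persistent.
- A reversible chain is $\rho$-persistent exactly when its spectrum lies in $[\rho,1]$.
- A reversible continuous-time Markov process, sampled at equal intervals, is $0$-persistent, since $P$ is then the square of a self-adjoint operator. This covers every square-integrable function of independent stationary Ornstein–Uhlenbeck factors.
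- A chain that stays put with probability at least $\theta<1$ in every state is $(2\theta-1)$-persistent. It need not be reversible.
- Every stationary chain is $(-1)$-persistent.

Condition (3) concerns the whole chain. It is not a condition on the autocorrelation of the price alone.

## 3. Characterization of the Maximum Value of Storage

### 3.1. Prescribed volatility and persistence

**Theorem 1.** *Suppose that the ramp limits are symmetric, that $\bar s=n\bar v$ for a positive integer $n$, and that the chain is $\rho$-persistent. Then*

$$
\mathcal V_\infty\ \le\ \sigma\,\bar v\,\frac{n}{n+\tau}\ =\ \sigma\,\frac{\bar s\,\bar v}{\bar s+\tau\bar v}.\tag{5}
$$

*Equality holds if*

$$
|\lambda-\mu|=\sigma\qquad\text{and}\qquad P(\lambda-\mu)=\rho\,(\lambda-\mu).\tag{6}
$$

*For $\rho>-1$, equality holds only in this case. In particular, (5) is attained by the two-state chain on $\{\mu-\sigma,\mu+\sigma\}$ that changes state with probability $(1-\rho)/2$.*

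*Proof.* Deferred to the Appendix. ∎

**Remark 2.** For $\rho=0$, the bound is $\sigma\bar v\,n/(n+1)$. This is strictly smaller than (1) for every distribution except the one that attains (1), and it is finite for unbounded prices. For example, take $n=5$ and i.i.d. prices in $[0,1000]$ with $\mu=52$ and $\sigma=22$. Then (1) gives about $417\bar v$, its fixed-mean refinement gives about $52\bar v$, and (5) gives about $18.3\bar v$.

**Remark 3.** Theorem 1 cannot be proved by bounding the income under perfect foresight. Take $\bar s=\bar v=1$ and i.i.d. prices uniform on $[0,1]$. Perfect foresight earns $\mathbf E(\lambda_1-\lambda_0)^+=1/6$ per stage, which exceeds $\sigma/2=1/\sqrt{48}$.

### 3.2. Prescribed support, mean and variance

The points $\mu\pm\sigma$ may fall outside the admissible price range. This happens, for instance, when prices are nonnegative and $\sigma>\mu$. For i.i.d. prices, the next theorem covers every case. A distribution on $[\lambda_{\min},\lambda_{\max}]$ with mean $\mu\in(\lambda_{\min},\lambda_{\max})$ and variance $\sigma^2>0$ exists exactly when

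$$
\sigma^2\le(\mu-\lambda_{\min})(\lambda_{\max}-\mu).\tag{7}
$$

We allow infinite endpoints.

**Theorem 2.** *Suppose that the ramp limits are symmetric and that $\bar s=n\bar v$ for a positive integer $n$. Fix $\lambda_{\min}<\mu<\lambda_{\max}$ and $\sigma>0$ satisfying (7), and put*

$$
d=\min\{\sigma,\ \mu-\lambda_{\min},\ \lambda_{\max}-\mu\},\qquad b=\sigma^2/d^2 .
$$

*Over all i.i.d. prices in $[\lambda_{\min},\lambda_{\max}]$ with mean $\mu$ and variance $\sigma^2$,*

$$
\max\mathcal V_\infty=\bar v\,d\,\Big(1-\frac{1}{1+b+\dots+b^n}\Big).\tag{8}
$$

*If $\mu-\lambda_{\min}\le\lambda_{\max}-\mu$, the maximum is attained by the distribution with mass $b/(1+b)$ at $\mu-d$ and mass $1/(1+b)$ at $\mu+bd$. Otherwise it is attained by the reflection of this distribution about $\mu$.*

*Proof.* Deferred to the Appendix. ∎

The right side of (8) is strictly increasing in $\sigma$. It equals the fixed-mean bound of Faghih et al. when (7) is an equality, and so it is strictly smaller in every other case.

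The capacity need not be a multiple of the ramp limit.

**Corollary 1.** *Let $\bar s=(n+\theta)\bar v$, with $n$ a positive integer and $0\le\theta<1$. Under the other assumptions of Theorem 1, or of Theorem 2, the maximum value is $1-\theta$ times the maximum for $n$ plus $\theta$ times the maximum for $n+1$.*

*Proof.* Deferred to the Appendix. ∎

### 3.3. Unequal ramp limits

**Theorem 3.** *For i.i.d. prices and arbitrary $\bar s,\bar v^{\rm in},\bar v^{\rm out}>0$,*

$$
\mathcal V_\infty\le\sigma\sqrt{\frac{\bar s\,\bar v^{\rm in}}{\bar s+\bar v^{\rm in}}\cdot\frac{\bar s\,\bar v^{\rm out}}{\bar s+\bar v^{\rm out}}}\,.\tag{9}
$$

*Moreover, let $\eta=(\bar v^{\rm in}+\bar v^{\rm out})/(2\bar s)$. The supremum over all i.i.d. prices with variance $\sigma^2$ satisfies*

$$
1-\eta\ \le\ \frac{\sup\mathcal V_\infty}{\sigma\sqrt{\bar v^{\rm in}\bar v^{\rm out}}}\ \le\ 1-\eta+\tfrac32\eta^2 .\tag{10}
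$$

*Proof.* Deferred to the Appendix. ∎

## 4. Implications of the Bounds

### 4.1. A volatility threshold for investment

Suppose that the ramp limits are symmetric and the chain is $\rho$-persistent. We may assume $\bar s\ge\bar v$, since a larger ramp limit is never used. By Corollary 1 and the concavity of $x\mapsto x/(x+\tau)$, the last expression in (5) bounds the value of every such device.

Now let capacity and ramp cost $c_s$ and $c_v$ per unit per stage. The Cauchy–Schwarz inequality gives

$$
(c_s\bar s+c_v\bar v)\Big(\frac{\tau}{\bar s}+\frac1{\bar v}\Big)\ge\big(\sqrt{\tau c_s}+\sqrt{c_v}\big)^2 .
$$

Hence no such device recovers its cost from arbitrage when $\sigma<(\sqrt{\tau c_s}+\sqrt{c_v})^2$.

### 4.2. Using the autocorrelation of the price

A Gaussian autoregression with a positive coefficient has spectrum accumulating at $0$. Theorem 1 therefore applies to it only with $\rho\le0$, however strongly correlated the price is. The same proof gives a bound that does improve with the autocorrelation.

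**Corollary 2.** *Suppose that the ramp limits are symmetric, that $\bar s=n\bar v$ for an integer $n\ge3$, and that the chain is reversible with nonnegative spectrum. If $r=\operatorname{Corr}(\lambda_0,\lambda_1)<1$, then*

$$
\mathcal V_\infty\le\sigma\bar v\,\frac{n}{n+1}\Big(1+\frac{4r}{(n+1)(1-r)}\Big)^{-1/2}.
$$

*Proof.* Deferred to the Appendix. ∎

We do not claim that this bound is sharp for $r>0$.

### 4.3. The second moment is critical

One may ask whether $\sigma$ can in turn be replaced by a smaller norm of $\lambda-\mu$. No exponent below $2$ works for all $n$.

**Proposition 1.** *Suppose that the ramp limits are symmetric and that $\bar s=n\bar v$ with $n$ even. For every $1\le q<2(n+1)/(n+2)$, there are i.i.d. prices taking three values for which*

$$
\mathcal V_\infty>\big(\mathbf E|\lambda_0-\mu|^q\big)^{1/q}\,\bar v\,\frac{n}{n+1}.
$$

*Proof.* Deferred to the Appendix. ∎

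## 5. Conclusion

For a lossless device with symmetric ramp limits and capacity $n\bar v$, the largest value under $\rho$-persistent prices of volatility $\sigma$ is $\sigma\bar v\,n/(n+\tau)$. In this formula, persistence has the same effect as dividing the capacity by $\tau$. For i.i.d. prices, we also solved the problem with a prescribed support and mean, and we solved it to first order for unequal ramp limits.

Theorems 2 and 3 are proved only for i.i.d. prices, and we leave their Markov versions open. We also leave open the exact maximum for unequal ramp limits, and sharp bounds in the presence of conversion losses.

## 6. Appendix

When the ramp limits are symmetric, we rescale so that $\bar v=1$.

Let $Q$ be the adjoint of $P$, so that $Qf(X_1)=\mathbf E[f(X_0)\mid X_1]$. The operator $Q$ fixes constants and preserves means. Taking adjoints preserves (3), so a $\rho$-persistent chain also satisfies (4) with $Q$ in place of $P$.

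Let $\mathcal G$ be the set of tuples $g=(g_1,\dots,g_n)$ of $[0,1]$-valued functions such that, with $g_0=1$ and $g_{n+1}=0$,

$$
\alpha_j:=Qg_{j-1}-g_j\ge0,\qquad \beta_j:=g_j-Qg_{j+1}\ge0\qquad(1\le j\le n).\tag{A.1}
$$

For $g\in\mathcal G$, put

$$
e_j=g_j-Qg_j,\qquad W_j=e_1+\dots+e_j,\qquad W_0=0.
$$

Each $e_j$ has mean zero. One may think of $g_j$ as the expected filling of the $j$th unit of capacity after trading, given the current state of the chain. Then $W_n$ is the expected purchase.

**Lemma 1.** *If $\bar v=1$ and $\bar s=n$, there is $g\in\mathcal G$ with $\mathcal V_\infty\le\langle\mu-\lambda,W_n\rangle$.*

*Proof.* Let $\chi_j(s)=\min\{1,(s-j+1)^+\}$. On $[0,n]$ we have $\chi_0=1$, $\chi_{n+1}=0$ and $s=\sum_{j=1}^n\chi_j(s)$. Fix a policy. Since $|s_{k+1}-s_k|\le1$,

$$
\chi_{j+1}(s_k)\le\chi_j(s_{k+1})\le\chi_{j-1}(s_k).
$$

Define $g_j^k$ by $g_j^k(X_k)=\mathbf E[\chi_j(s_{k+1})\mid X_k]$, and let $g_j^{-1}$ be the constant $\chi_j(s_0)$. For $k\ge1$, the state $s_k$ is determined by $X_0,\dots,X_{k-1}$ and the randomization. The Markov property therefore gives, for bounded $f$,

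$$
\mathbf E[\chi_j(s_k)f(X_k)]=\mathbf E[\chi_j(s_k)\,Pf(X_{k-1})]=\langle Qg_j^{k-1},f\rangle .
$$

Thus $\mathbf E[\chi_j(s_k)\mid X_k]=Qg_j^{k-1}(X_k)$, and this also holds for $k=0$. Conditioning on $X_k$, we obtain

$$
Qg_{j+1}^{k-1}\le g_j^k\le Qg_{j-1}^{k-1},\qquad \mathbf E[\lambda_kv_k]=\sum_{j=1}^n\langle\lambda,\ g_j^k-Qg_j^{k-1}\rangle .
$$

Average these relations over $0\le k<N$. The averages of $g_j^k$ and of $g_j^{k-1}$ differ by at most $1/N$. Take a sequence of horizons that realizes the upper limit in (2), and then a subsequence along which the averages converge weakly in $L^2(\pi)$. The limit lies in $\mathcal G$, and the long-run income of the policy equals $-\langle\lambda,W_n\rangle=\langle\mu-\lambda,W_n\rangle$.

The set $\mathcal G$ is closed, bounded and convex, hence weakly compact. So this linear functional has a maximizer in $\mathcal G$, which has the stated property. ∎

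**Lemma 2.** *Let $g\in\mathcal G$, $\rho\in[-1,1)$ and $\kappa=1/(1-\rho)=(1+\tau)/2$. Put $z_0=1$, and for $1\le j\le n$ put*

$$
h_j=Qg_j-\rho g_j,\qquad z_j=\rho z_{j-1}+h_j,\qquad \delta_j=z_j-z_{j-1},\qquad A_j=1-W_j-z_j .
$$

*Then $A_j\ge0$, and*

$$
\|W_n\|^2+\|z_n\|^2+\tau\sum_{j=1}^n\big(\|e_j\|^2+\|\delta_j\|^2\big)+4\kappa\sum_{j=1}^n\langle e_j,h_j\rangle+2\sum_{j=1}^n\langle A_j,\beta_j\rangle=1.\tag{A.2}
$$

*Proof.* We first note that

$$
\sum_{i=1}^j\alpha_i=1-W_j-Qg_j,\qquad \sum_{i=1}^j\rho^{\,j-i+1}\alpha_i=z_j-Qg_j .
$$

The first identity is immediate from the definitions. The second follows by induction, since $z_0-Qg_0=0$ and

$$
z_j-Qg_j=\rho(z_{j-1}-g_j)=\rho\,(z_{j-1}-Qg_{j-1}+\alpha_j).
$$

Subtracting the two identities gives $A_j=\sum_{i=1}^j(1-\rho^{\,j-i+1})\alpha_i\ge0$.

Set $A_0=1-W_0-z_0=0$. Since $g_{n+1}=0$, summation by parts gives

$$
\sum_{j=1}^n\langle A_j,\beta_j\rangle=\sum_{j=1}^nT_j,\qquad T_j=\langle A_j-A_{j-1},g_j\rangle+\langle A_{j-1},e_j\rangle .
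$$

From the definitions,

$$
A_j-A_{j-1}=-(e_j+\delta_j),\qquad \kappa h_j=\kappa\delta_j+z_{j-1},\qquad g_j=\kappa(e_j+h_j)=\kappa(e_j+\delta_j)+z_{j-1}.\tag{A.3}
$$

Using also $\langle1,e_j\rangle=0$, we find

$$
T_j=-\kappa\|e_j+\delta_j\|^2-\langle e_j+\delta_j,z_{j-1}\rangle-\langle W_{j-1}+z_{j-1},e_j\rangle .
$$

By (A.3), $2\kappa\langle e_j,h_j\rangle=2\kappa\langle e_j,\delta_j\rangle+2\langle e_j,z_{j-1}\rangle$. Adding this to $T_j$ cancels the mixed terms:

$$
T_j+2\kappa\langle e_j,h_j\rangle=-\kappa\big(\|e_j\|^2+\|\delta_j\|^2\big)-\langle W_{j-1},e_j\rangle-\langle z_{j-1},\delta_j\rangle .
$$

Since $2\kappa=1+\tau$, twice the right side equals

$$
-\tau\big(\|e_j\|^2+\|\delta_j\|^2\big)-\big(\|W_j\|^2-\|W_{j-1}\|^2\big)-\big(\|z_j\|^2-\|z_{j-1}\|^2\big).
$$

Summing over $j$, with $W_0=0$ and $z_0=1$, proves (A.2). ∎

### Proof of Theorem 1

*The bound.* Take $g$ from Lemma 1. In (A.2), each $\langle e_j,h_j\rangle$ is nonnegative by (4) for $Q$. Each $\langle A_j,\beta_j\rangle$ is nonnegative because both factors are.

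Since $\sum_je_j=W_n$ and $\sum_j\delta_j=z_n-1$, the Cauchy–Schwarz inequality gives

$$
\sum_j\|e_j\|^2\ge\frac{\|W_n\|^2}{n},\qquad
\|z_n\|^2+\tau\sum_j\|\delta_j\|^2\ge\int\Big(z_n^2+\frac\tau n(1-z_n)^2\Big)d\pi\ge\frac{\tau}{n+\tau}.\tag{A.4}
$$

In the last step, the integrand is smallest at $z_n=\tau/(n+\tau)$. Substituting into (A.2) gives

$$
\Big(1+\frac\tau n\Big)\|W_n\|^2+4\kappa\sum_j\langle e_j,h_j\rangle\le\frac{n}{n+\tau}.\tag{A.5}
$$

Hence $\|W_n\|\le n/(n+\tau)$. Since $\mathcal V_\infty\le\langle\mu-\lambda,W_n\rangle\le\sigma\|W_n\|$, this proves (5).

*Sufficiency of (6).* Let $\xi=(\mu-\lambda)/\sigma$ and $\xi_k=\xi(X_k)\in\{-1,1\}$. Start from $s_0=0$. Choose $v_k=\xi_k$ when this is feasible, and $v_k=0$ otherwise. Put $y_k=s_k-n/2$. Whenever $v_k=0$ we have $y_k\xi_k=n/2$. Therefore

$$
y_{k+1}^2-y_k^2=2y_k\xi_k-n+(n+1)|v_k|.
$$

Since $P\xi=\rho\xi$, we also have

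$$
\mathbf E[y_{k+1}\xi_{k+1}]=\rho\,\mathbf E[y_{k+1}\xi_k]=\rho\,\mathbf E\big[y_k\xi_k+|v_k|\big].
$$

Let $t_N$ and $c_N$ be the averages over $k<N$ of $\mathbf E|v_k|$ and $\mathbf E[y_k\xi_k]$. Since $y_k$ is bounded, the two relations give

$$
2c_N+(n+1)t_N\to n,\qquad (1-\rho)c_N-\rho t_N\to0.
$$

Hence $t_N\to n/(n+\tau)$. Since $(\mu-\lambda_k)v_k=\sigma|v_k|$, this policy attains (5). The two-state chain in the theorem is reversible with eigenvalues $1$ and $\rho$, and it satisfies (6).

*Necessity of (6).* Let $\rho>-1$, so that $\tau>0$, and suppose that (5) is an equality. Then every inequality in the first part of the proof is an equality. Again put $\xi=(\mu-\lambda)/\sigma$, and let $c=1/(n+\tau)$. Equality in $\langle\xi,W_n\rangle\le\|W_n\|$ gives $W_n=nc\,\xi$. Equality in (A.4) gives $e_j=c\xi$ and $\delta_j=-c$ for all $j$.

It follows that $z_j=1-cj$, and in particular $z_{n-1}=2\kappa c$. By the definition of $A_n$ and by (A.3),

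$$
A_n=nc\,(1-\xi),\qquad g_n=\kappa c\,(1+\xi).
$$

Both functions are nonnegative, so $|\xi|\le1$. Since $\|\xi\|=1$, we have $|\xi|=1$.

Next, $c\xi=e_n=g_n-Qg_n=\kappa c\,(\xi-Q\xi)$, so $Q\xi=\rho\xi$. This gives $\langle\xi,P\xi-\rho\xi\rangle=0$. Applying (4) to $\xi$, we obtain

$$
0\le\big\langle(1-\rho)\xi-(P\xi-\rho\xi),\ P\xi-\rho\xi\big\rangle=-\|P\xi-\rho\xi\|^2 .
$$

Hence $P\xi=\rho\xi$. ∎

### Proof of Theorem 2

The substitution $(\lambda,s)\mapsto(2\mu-\lambda,\bar s-s)$ preserves the value. We may therefore assume $\mu-\lambda_{\min}\le\lambda_{\max}-\mu$.

*Attainment.* The stated distribution has mean $\mu$ and variance $bd^2=\sigma^2$. It lies in $[\lambda_{\min},\lambda_{\max}]$ by the definition of $d$ and (7). We repeat the two-point calculation of Faghih et al. (2012). Start empty, buy one unit at the low price, and sell one unit at the high price, whenever feasible. The stationary probability of state $j$ is proportional to $b^j$. Sales thus occur with frequency

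$$
\frac1{1+b}\Big(1-\frac1{1+b+\dots+b^n}\Big).
$$

Each sale earns $(1+b)d$ above the purchase price, which gives (8).

*Upper bound.* If $d=\sigma$, then $b=1$ and the bound is Theorem 1 with $\rho=0$. So let $d=\mu-\lambda_{\min}$, and put $\xi=(\mu-\lambda)/d$. Then $\xi\le1$, $\xi$ has mean zero, and $\|\xi\|^2=b\ge1$.

Take $g$ from Lemma 1. Since prices are i.i.d., each $Qg_j$ is a constant. For $0\le j\le n$, define $p_j=Qg_j-Qg_{j+1}$. These numbers sum to $1$, and (A.1) reads

$$
\alpha_j=p_{j-1}-e_j\ge0,\qquad \beta_j=p_j+e_j\ge0 .
$$

Put $m_0=0$ and $m_j=\langle\xi,e_j\rangle$ for $j\ge1$. Denote the partial sums by $M_J=\sum_{j=0}^Jm_j$ and $\Pi_J=\sum_{j=0}^Jp_j$. Then $0\le\mathcal V_\infty\le dM_n$.

We derive two families of inequalities. First, $p_j-m_j=\langle1-\xi,\beta_j\rangle\ge0$ for $j\ge1$. Hence

$$
\Pi_J-M_J\le\Pi_n-M_n=1-M_n\qquad(0\le J\le n).\tag{A.6}
$$

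Second, $\langle\alpha_i,\beta_j\rangle\ge0$ says that $\langle e_i,e_j\rangle\le p_{i-1}p_j$. Summing over $1\le i\le j\le J$ and doubling gives

$$
\|W_J\|^2+\sum_{j=1}^J\|e_j\|^2\le\Pi_J^2-\sum_{j=0}^Jp_j^2 .
$$

Since $M_J^2\le b\|W_J\|^2$ and $m_j^2\le b\|e_j\|^2$, it follows that

$$
\sum_{j=0}^J\big(m_j^2+bp_j^2\big)\le b\,\Pi_J^2-M_J^2\qquad(0\le J\le n).\tag{A.7}
$$

We compare $(p,m)$ with a geometric pair. Let $p_j^*=b^j$ for $j\ge0$, let $m_0^*=0$, and let $m_j^*=b^j$ for $j\ge1$. Its partial sums satisfy $\Pi_J^*-M_J^*=1$. It satisfies (A.7) with equality, because $m_i^*m_j^*=b\,p_{i-1}^*p_j^*$ for $i,j\ge1$. Define

$$
t=\max_{0\le j\le n}\frac{M_j+b\Pi_j}{M_j^*+b\Pi_j^*},
$$

and let $J$ attain the maximum. The term $j=n$ shows that $t>0$. Put

$$
D_j=M_j+b\Pi_j-t\,(M_j^*+b\Pi_j^*),\qquad D_{-1}=0.
$$

Then $D_j\le0$ for all $j$, and $D_J=0$.

Apply $x^2\ge y^2+2y(x-y)$ to the pairs $(x,y)=(m_j,tm_j^*)$ and $(x,y)=(p_j,tp_j^*)$. Since $m_0=m_0^*=0$, this gives

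$$
\sum_{j=0}^J\big(m_j^2+bp_j^2\big)\ge t^2\sum_{j=0}^J\big((m_j^*)^2+b(p_j^*)^2\big)+2t\sum_{j=0}^Jb^j(D_j-D_{j-1}).
$$

The last sum equals $\sum_{j=0}^{J-1}(b^j-b^{j+1})D_j$, which is nonnegative. Together with (A.7), we obtain

$$
b\,\Pi_J^2-M_J^2\ge t^2\big(b(\Pi_J^*)^2-(M_J^*)^2\big).
$$

Since $D_J=0$, we can write $\Pi_J=t\Pi_J^*+\varepsilon$ and $M_J=tM_J^*-b\varepsilon$ for some real $\varepsilon$. The last inequality becomes

$$
2t\,(\Pi_J^*+M_J^*)\,\varepsilon\ge(b-1)\varepsilon^2\ge0 .
$$

Thus $\varepsilon\ge0$, and (A.6) gives $1-M_n\ge\Pi_J-M_J=t+(1+b)\varepsilon\ge t$. Finally, $D_n\le0$ gives

$$
M_n+b\le t\big((1+b)\Pi_n^*-1\big)\le(1-M_n)\big((1+b)\Pi_n^*-1\big).
$$

This rearranges to $M_n\le1-1/\Pi_n^*$, as required. ∎

### Proof of Corollary 1

Let $(s_k)$ be the states of a policy for capacity $n+\theta$. For each $u\in[0,1)$, the sequence $\lfloor s_k+u\rfloor$ is causal and moves by at most $1$ per stage. It stays in $[0,n]$ if $u<1-\theta$, and in $[0,n+1]$ otherwise.

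Since $\int_0^1\lfloor s+u\rfloor\,du=s$, the income of the original policy is the average over $u$ of the incomes of the rounded policies. Expected incomes per stage are bounded by $\mathbf E|\lambda_0|$. Fatou's lemma therefore gives

$$
\mathcal V_\infty(n+\theta)\le(1-\theta)\,\mathcal V_\infty(n)+\theta\,\mathcal V_\infty(n+1),
$$

where the argument denotes the capacity.

In both theorems, the extremal price process does not depend on $n$, and the average income of the extremal policy converges. The convex combination of the extremal policies for $n$ and $n+1$, with weights $1-\theta$ and $\theta$, is feasible for capacity $n+\theta$. It attains the bound. ∎

### Proof of Theorem 3

Write $a=\bar v^{\rm in}$ and $c=\bar v^{\rm out}$.

*Upper bound.* We repeat the proof of Lemma 1 with a continuum of levels. For real $x$, let $\chi_x(s)=\mathbf 1\{s>x\}$. Then $s=\int_0^{\bar s}\chi_x(s)\,dx$ on $[0,\bar s]$, and

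$$
\chi_{x+c}(s_k)\le\chi_x(s_{k+1})\le\chi_{x-a}(s_k).
$$

Fix a policy. Condition on $\lambda_k$, which is independent of $s_k$. Then average over $k$ and take a weak limit in $L^2([0,\bar s]\times\mathbb R,\,dx\otimes\pi)$, along horizons that realize the upper limit in (2).

This yields $[0,1]$-valued functions $g_x$ of the price, with $g_x=1$ for $x<0$ and $g_x=0$ for $x\ge\bar s$. Put

$$
F(x)=1-\int g_x\,d\pi,\qquad e_x=g_x-\int g_x\,d\pi,\qquad W=\int_0^{\bar s}e_x\,dx .
$$

The long-run income of the policy is $\langle\mu-\lambda,W\rangle\le\sigma\|W\|$. Let $\Delta(x)=F(x+c)-F(x)$. For almost every real $x$, the ramp constraints become

$$
F(x)-F(x-a)-e_x\ge0,\qquad \Delta(x)+e_x\ge0 .
$$

Multiply the first inequality at $x-ja$ by the second at $x$, and integrate against $\pi$. Summing over $j\ge0$ gives

$$
\sum_{j\ge0}\langle e_{x-ja},e_x\rangle\le F(x)\Delta(x).\tag{A.8}
$$

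The sum has finitely many nonzero terms, because $e_x=0$ outside $[0,\bar s]$.

We now integrate twice each side of (A.8) over $x\in\mathbb R$. By the Cauchy–Schwarz inequality, the left side gives

$$
\int_0^a\Big\|\sum_{j\ge0}e_{x+ja}\Big\|^2dx+\int_0^{\bar s}\|e_x\|^2dx\ \ge\ \Big(\frac1a+\frac1{\bar s}\Big)\|W\|^2 .
$$

For the right side, note that $2F(x)\Delta(x)=F(x+c)^2-F(x)^2-\Delta(x)^2$. We have $F=0$ on $(-\infty,0)$ and $F=1$ on $[\bar s,\infty)$. Hence both $F(x+c)^2-F(x)^2$ and $\Delta(x)$ integrate to $c$, and $\Delta$ vanishes outside $[-c,\bar s]$. The right side therefore gives

$$
c-\int\Delta(x)^2\,dx\ \le\ c-\frac{c^2}{\bar s+c}=\frac{\bar s\,c}{\bar s+c}.
$$

Thus $\|W\|^2\le\frac{\bar sa}{\bar s+a}\cdot\frac{\bar sc}{\bar s+c}$, which proves (9). The upper bound in (10) follows from $(1+a/\bar s)(1+c/\bar s)\ge1+2\eta$ and $(1+2\eta)^{-1/2}\le1-\eta+\frac32\eta^2$.

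*Lower bound.* Let the $\xi_k$ be i.i.d., equal to $a$ with probability $c/(a+c)$ and to $-c$ otherwise. They have mean $0$ and variance $ac$. Put $\lambda_k=\mu-\sigma\xi_k/\sqrt{ac}$, and let $s_{k+1}$ be the point of $[0,\bar s]$ nearest to $s_k+\xi_k$.

Write $u_k=\xi_k-v_k$ and $y_k=s_k-\bar s/2$. Then $y_k+\xi_k=y_{k+1}+u_k$ and $2y_{k+1}u_k=\bar s\,|u_k|$. Squaring the first relation gives

$$
\mathbf Ey_k^2+ac\ge\mathbf Ey_{k+1}^2+\bar s\,\mathbf E|u_k| .
$$

So the time average of $\mathbf E|u_k|$ has upper limit at most $ac/\bar s$. The time average of $\mathbf Eu_k=-\mathbf Ev_k$ tends to $0$. Whenever $u_k\ne0$ it has the sign of $\xi_k$, and so

$$
\xi_kv_k=\xi_k^2-\frac{a+c}{2}|u_k|-\frac{a-c}{2}u_k .
$$

The time average of $\mathbf E[\xi_kv_k]$ thus has lower limit at least $ac\,(1-\eta)$. Multiplying by $\sigma/\sqrt{ac}$ gives the lower bound in (10). ∎

### Proof of Corollary 2

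Here $Q=P$. Take $g$ from Lemma 1, and use (A.5) with $\rho=0$, so that $\tau=\kappa=1$. Let $G=\sum_jg_j$, so that $W_n=(I-P)G$. The quadratic form $f\mapsto\langle f-Pf,Pf\rangle$ is nonnegative, hence convex. This gives $\sum_j\langle e_j,h_j\rangle\ge\langle G-PG,PG\rangle/n$.

Let $\phi(t)=(n+1)(1-t)+4t$, which is positive on $[0,1]$. Multiplying (A.5) by $n$, we obtain

$$
\big\langle G,(I-P)\phi(P)G\big\rangle\le\frac{n^2}{n+1}.
$$

Let $\nu$ be the spectral measure of $(\lambda-\mu)/\sigma$ for $P$. It is a probability measure on $[0,1]$ with mean $r$. By the spectral theorem and the Cauchy–Schwarz inequality,

$$
\mathcal V_\infty^2\le\langle\mu-\lambda,(I-P)G\rangle^2\le\frac{n^2\sigma^2}{n+1}\int\frac{1-t}{\phi(t)}\,\nu(dt).
$$

With $x=1-t$, the integrand is $x/(4+(n-3)x)$, which is concave for $n\ge3$. Jensen's inequality bounds the integral by $(1-r)/\phi(r)$, and the claim follows. ∎

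### Proof of Proposition 1

Let the price equal $\mu$ with probability $\varepsilon$, and equal each of $\mu\pm1$ with probability $(1-\varepsilon)/2$. Start empty. Whenever feasible, buy one unit at $\mu-1$ and sell one unit at $\mu+1$. At the price $\mu$, move one unit toward the state $n/2$, or stay there.

The state is a birth–death chain. The stationary probability of state $j$ is proportional to $\big(\frac{1+\varepsilon}{1-\varepsilon}\big)^{\min(j,n-j)}$. Since $\sum_{j=0}^n\min(j,n-j)=n^2/4$, the common probability $p$ of the states $0$ and $n$ satisfies

$$
1/p=n+1+\tfrac12n^2\varepsilon+O(\varepsilon^2).
$$

The long-run income of this policy is

$$
(1-\varepsilon)(1-p)=\frac n{n+1}\Big(1-\frac{n+2}{2(n+1)}\,\varepsilon+O(\varepsilon^2)\Big).
$$

On the other hand, $(\mathbf E|\lambda_0-\mu|^q)^{1/q}=1-\varepsilon/q+O(\varepsilon^2)$. Since $1/q>(n+2)/(2(n+1))$, the claim holds for all small $\varepsilon>0$. ∎
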